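# The Limits of Trimming in Very High Dimensions, and a Sharp Vector Bennett Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Valiant estimate a mean by discarding the $t$ samples farthest from a preliminary center and averaging the rest. Using a tail bound for sums of bounded vectors, they obtain error $(1+o(1))\sqrt{\mathrm{Tr}(\Sigma)/n}$ with probability $1-\delta$, when the effective dimension $d_{\rm eff}$ is $\omega(\log^2\frac1\delta)$ and $n$ is large enough. We determine how far both the guarantee and the tail bound can be improved.

Let $\ell=\log\frac1\delta/\log\log\frac1\delta$, and suppose $\delta\to0$, $d_{\rm eff}\to\infty$, $n/\ell^2\to\infty$ and $\ell/\sqrt{d_{\rm eff}}\to\beta$. With the best deterministic $t$, the estimator's worst-case error divided by $\sqrt{\mathrm{Tr}(\Sigma)/n}$ tends to $\sqrt{1+4\beta^2}$ for $\beta\le\frac12$, and to $2\sqrt\beta$ for $\beta\ge\frac12$. Its dimension requirement can thus be lowered by a factor of $(\log\log\frac1\delta)^2$, and by no more.

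For the tail bound, consider sums of independent centered vectors in the unit ball, whose covariance has norm at most $\lambda$ and trace at most $T$, with $T\ge\max(1,\lambda)$. We give an explicit $I=I(T,\lambda,x)$ such that the largest possible probability of squared length at least $T+x$ is $e^{-(1+o(1))I}$ as $I\to\infty$, uniformly in all parameters. A vector with independent Poisson coordinates attains this exponent.

**Keywords and phrases** High-dimensional mean estimation, trimmed mean, Bennett's inequality, large deviations

## 1 Introduction

For a distribution with covariance $\Sigma$, the effective dimension is $d_{\rm eff}=\mathrm{Tr}(\Sigma)/\lambda_{\max}(\Sigma)$. Lee and Valiant [16] found that when this quantity is large, trimming by distance from a rough center estimates the mean optimally, including the leading constant. Their guarantee requires $d_{\rm eff}=\omega(\log^2\frac1\delta)$. For Gaussian data, the sample mean needs only $d_{\rm eff}=\omega(\log\frac1\delta)$.

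The square enters through their second result, a Bernstein-type inequality for the length of a sum of bounded independent vectors. There are therefore two places where something might have been lost: the inequality could be loose, or the estimator could be better than its analysis.

We settle both questions. We find the worst-case exponent of the inequality, with its leading constant, and an example that attains it in every regime. We then use it to compute the exact asymptotic error of the estimator.

### 1.1 The Model and Main Results

We observe $n$ i.i.d. samples from a distribution on a finite-dimensional Euclidean space, with unknown mean $\mu$ and finite unknown covariance $\Sigma$. The estimator $\hat\mu_t$ (Algorithm 1) spends $n_0$ samples on a center, discards the $t$ other samples farthest from it, and averages the survivors. Logarithms are natural. Write

$$L=\log\frac1\delta,\qquad \ell=\frac{L}{\log L}.$$

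We consider sequences of parameters with

$$\delta\to0,\qquad n/\ell^2\to\infty,\qquad 60+24\log\tfrac2\delta\le n_0=o(n).\tag{1}$$

Given a real number $d\ge1$, let $\mathrm{err}(t)$ be the smallest $F$ such that every distribution with $d_{\rm eff}=d$ satisfies

$$\mathbb P\Big(\|\hat\mu_t-\mu\|>F\sqrt{\mathrm{Tr}(\Sigma)/n}\Big)\le\delta .$$

The integer $t\in[0,n-n_0)$ may depend on $n$, $\delta$ and $d$, but not on the samples.

▶ **Theorem 1.** *Assume (1), $d\to\infty$ and $\ell/\sqrt d\to\beta\in[0,\infty]$. Then*

$$\min_t\ \mathrm{err}(t)\ \longrightarrow\ \begin{cases}\sqrt{1+4\beta^2}&\text{if }\beta\le\frac12,\\[2pt] 2\sqrt\beta&\text{if }\beta\ge\frac12.\end{cases}$$

*In particular, some choice of $t$ gives $\mathrm{err}(t)=1+o(1)$ if and only if $d=\omega(\ell^2)$.*

The lower bound concerns this estimator, and makes no claim about others. In the range $\beta\le\frac12$, the optimal constant is reached without knowing $d$.

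▶ **Theorem 2.** *Assume (1) and let $t=\lceil2\ell^2\rceil$. For every distribution with finite covariance, with probability at least $1-\delta$,*

$$\|\hat\mu_t-\mu\|^2\le(1+o(1))\,\frac{\mathrm{Tr}(\Sigma)+4\ell^2\lambda_{\max}(\Sigma)}{n},$$

*where the $o(1)$ term does not depend on the distribution.*

By Theorem 1, no other deterministic $t$ reduces the constant 4. Theorem 2 also relaxes the sample size requirement of [16], from order $\log^3\frac1\delta$ to $\omega(\ell^2)$.

### 1.2 Our Approach: the Worst Case of the Vector Tail Bound

Fix $\lambda>0$ and $T\ge\max(1,\lambda)$, and put $d=T/\lambda$. Call a finite sum $S=\sum_iY_i$ *admissible* if the $Y_i$ are independent, $\mathbb EY_i=0$, $\|Y_i\|\le1$, and the covariance of $S$ has trace at most $T$ and largest eigenvalue at most $\lambda$. The ambient dimension is arbitrary, and other support radii are handled by scaling.

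Let $g(u)=u-\log(1+u)$ and $h(u)=(1+u)\log(1+u)-u$. With all variables nonnegative, define

$$B(a)=\lambda\,h(a/\lambda),\qquad J(y)=\min_{T(u_1+u_2)=y}\Big\{\frac d2\,g(u_1)+T\,h(u_2)\Big\},$$

$$I(x)=\min_{a^2+y=x}\big\{B(a)+J(y)\big\}.$$

Let $\Pi$ have independent centered Poisson coordinates: $\lfloor d\rfloor$ of variance $\lambda$, and one of variance $T-\lfloor d\rfloor\lambda$.

▶ **Theorem 3.** *There is an absolute constant $C$ such that the following hold for all $\lambda>0$, $T\ge\max(1,\lambda)$ and $x>0$, with $I=I(x)$.*

*(a) Every admissible $S$ satisfies*
$$\mathbb P(\|S\|^2\ge T+x)\le\exp\big(-I+CI^{39/40}\big).$$

*(b) The vector $\Pi$ is a limit in distribution of admissible sums, and*
$$\mathbb P(\|\Pi\|^2>T+x)\ge\exp\big(-I-C(1+I)^{39/40}\big).$$

We have not tried to optimize the power $39/40$.

The formula for $I$ lists three ways for a sum to be too long:

- All $d$ directions can fluctuate more than usual, at the Gaussian cost $\frac d2g(u_1)$.
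- There can be too many nonzero summands, at the Poisson cost $Th(u_2)$.
- The summands can pile up to length $a$ in one direction, at the cost $B(a)$ from Bennett's inequality.

The three effects add in the *squared* length. Theorem 3 says that no admissible sum has an appreciably cheaper way.

Since $I$ need not be convex, a single Chernoff bound does not suffice. We split a long vector into one distinguished direction and a remainder that correlates weakly with almost all possible summands. We apply a linear exponential tilt to the first part and a quadratic tilt to the second, with strengths that depend on the split.

## 2 Related Work

**Mean estimation.** Sharp constants in one dimension are due to Catoni [4] and Lee and Valiant [15]. In general dimension, Lugosi and Mendelson [17] obtained the sub-Gaussian rate up to a constant factor. Gupta, Hopkins and Price [11] improved the constant when $\log\frac1\delta$ dominates the dimension. Norm-based clipping was analyzed by Catoni and Giulini [5], and for streams by Das et al. [7], whose bound also becomes $O(\sqrt{\mathrm{Tr}(\Sigma)/n})$ at effective dimension about $\log^2\frac1\delta$. We know of no earlier determination of the threshold or the constant for the estimator of [16].

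**Tail bounds.** Consider the event $\|S\|\ge(1+\gamma)\sqrt T$ with $\gamma\le1$. Theorem 3 of [16] has an exponent of order $\gamma^2\min(d,\sqrt T)$ and a polynomial prefactor. Bousquet's inequality [2] gives the same order without the prefactor.

One can do better by expanding $\|S\|^2$ and applying the U-statistic inequalities of Giné, Latała and Zinn [10] or Houdré and Reynaud-Bouret [13]. This gives order $\min(\gamma^2d,\gamma^2T,\sqrt{\gamma T})$, so the correct powers of $\gamma$ follow from earlier work. That bound misses a logarithm and does not give the leading constant. Bennett-type logarithms for U-statistics are discussed by Major [18]. Related norm bounds appear in [12, 20], and for martingales in [7, 14]. What Theorem 3 adds is the exact worst-case exponent, uniformly across regimes and through the transitions between them.

**Techniques.** For fixed $\lambda$, the variable $\|\Pi\|^2$ is essentially an i.i.d. sum with stretched-exponential tails. The competition in such sums between many small terms and one large term goes back to Nagaev [19]; see also [3]. Our upper bound averages one-dimensional exponential moments over a Gaussian direction, as in [16], the method of mixtures [8], and PAC-Bayesian arguments [5]. The distinguished direction is found by an energy increment in the style of Frieze and Kannan [9]. Paying for a low-complexity family of tilts is a theme of nonlinear large deviations [6].

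## 3 The Estimator

The pseudocode in [16] substitutes the center for each unused sample and allows arbitrary tie-breaking. We follow the verbal description in that paper, which averages the survivors, and we break ties at random.

**Algorithm 1** Trimming by distance, after [16].

Inputs: $n$ samples, a failure probability $\delta$, and integers $n_0$ and $t$.

1. Compute the coordinate-wise median of means $\kappa$ of the first $n_0$ samples, with failure parameter $\delta/2$.
2. Rank the other $m=n-n_0$ samples by distance from $\kappa$, breaking ties with independent uniform labels. Discard the $t$ farthest.
3. Output the average $\hat\mu_t$ of the remaining $k=m-t$ samples.

We need only one property of Step 1.

▶ **Fact 1** (from [16, Proposition 4]). *If $\delta\le e^{-2}$ and $n_0\ge60+24\log\frac2\delta$, then $\|\kappa-\mu\|\le\sqrt{\mathrm{Tr}(\Sigma)}$ with probability at least $1-\delta/2$.*

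We also use the following consequence of Theorem 3, derived in Section 4.

▶ **Corollary 4.** *Fix $\epsilon\in(0,1)$ and $K\ge1$, and let $\delta$ be small enough in terms of $\epsilon$ and $K$. Let $S$ be a sum of independent centered vectors of norm at most $r$, whose covariance has trace at most $T$ and norm at most $Kr^2$. For any fixed unit vector $u$, with probability at least $1-\delta/5$,*

$$\|S\|^2\le(1+\epsilon)(T+r^2\ell^2)\qquad\text{and}\qquad\langle S,u\rangle\le(1+\epsilon)\,r\ell .$$

A large trimming radius lets the surviving outliers be long. It also means that the discarded samples carried much of the variance. In the next bound, $s^2$ measures that share.

▶ **Proposition 5.** *Assume (1) and $t/\ell^2\to c\in(0,\infty)$. Uniformly over distributions with $\lambda_{\max}(\Sigma)=1$, writing $d=\mathrm{Tr}(\Sigma)$, with probability at least $1-\delta$,*

$$n\|\hat\mu_t-\mu\|^2\le(1+o(1))\max_{0\le s\le1}\Big\{(1-s^2)d+\big(s\ell\sqrt{d/t}+\sqrt t\big)^2\Big\}.$$

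**Proof.** Shift coordinates so that $\mu=0$, and fix $\epsilon\in(0,\frac12)$. Condition on $\kappa$. By Fact 1 we may assume $\|\kappa\|\le\sqrt d$, at a cost of $\delta/2$.

Consider the lowest-ranked discarded sample. Let $\rho$ be its distance from $\kappa$, and let $p$ be the probability that a fresh labeled sample outranks it. Then $p$ is distributed as the $t$-th smallest of $m$ uniform variables. Since $t/L\to\infty$ and $k/m\to1$, Chernoff bounds give $|pk/t-1|\le\epsilon$ except with probability $o(\delta)$. Assume this too, so that $p=o(1)$.

Now condition on the discarded samples, with their indices and labels. The survivors are i.i.d. from the original distribution with a part of mass $p$ removed. Let $b$ be their common mean. Cauchy–Schwarz gives $\|b\|\le\sqrt p/(1-p)$.

The removed part lies at distance at least $\rho_-=(\rho-\sqrt d)_+$ from the origin. Hence $s:=\rho_-\sqrt{p/d}$ lies in $[0,1]$. The covariance of a survivor has trace at most $(1-s^2)d/(1-p)$ and norm at most $1/(1-p)\le2$. Every survivor is within $\rho_-+3\sqrt d$ of $b$.

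Thus $S=\sqrt k(\hat\mu_t-b)$ is a sum of independent centered vectors of norm at most

$$\sqrt{d/(pk)}\,(s+3\sqrt p)\ \le\ r:=(s+2\epsilon)\sqrt{d/t}+\epsilon .$$

Apply Corollary 4 with $K=2/\epsilon^2$ and with $u$ in the direction of $b$. Except with probability $\delta/5$,

$$k\|\hat\mu_t\|^2=\|S\|^2+2\sqrt k\langle S,b\rangle+k\|b\|^2\le(1+O(\epsilon))\Big[(1-s^2)d+(r\ell+\sqrt t)^2\Big].$$

We have $r\ell=s\ell\sqrt{d/t}+O_c(\epsilon\sqrt{d+t})$, and the maximum in the statement is at least $d+t$. Since $k/n\to1$ and $\epsilon$ is arbitrary, the result follows. ◀

**Proof of Theorem 2 and of the upper bound in Theorem 1.** Scale so that $\lambda_{\max}(\Sigma)=1$; the case $\Sigma=0$ is trivial. At $t=2\ell^2$, the expression in Proposition 5 is

$$(1-s^2)d+\big(s\sqrt{d/2}+\sqrt2\,\ell\big)^2\le d+4\ell^2 .$$

This proves Theorem 2 and the upper bound for $\beta\le\frac12$.

For $\frac12<\beta<\infty$, take $t=\lceil\beta d\rceil$. The expression divided by $d$ converges uniformly to $1-s^2+\beta(1+s)^2$. This function increases on $[0,1]$, so its maximum is $4\beta$. ◀

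## 4 Vector Bennett-Type Concentration Inequality

This section interprets Theorem 3 and collects the properties of $I$ used later. The one-dimensional model for the theorem is the following.

▶ **Fact 2** (Bennett [1]). *If $S$ is admissible, $v$ is a unit vector and $a\ge0$, then $\mathbb P(\langle S,v\rangle\ge a)\le e^{-B(a)}$. Moreover, $B(a)\ge a^2/(2\lambda+2a/3)$.*

The event $\|S\|\ge(1+\gamma)\sqrt T$ corresponds to $x=(2\gamma+\gamma^2)T$. One of the three mechanisms must supply at least a third of $x$, so for $\gamma\le1$,

$$I\asymp\min\Big\{\gamma^2d,\ \ \gamma^2T,\ \ \sqrt{\gamma T}\,\log\big(1+\sqrt{\gamma T}/\lambda\big)\Big\}.$$

For fixed $\gamma$ and $T\to\infty$, the leading constant takes a simple form on either side of $d\asymp\sqrt T$:

- If $d=o(\sqrt T)$, then $I\sim\frac d2\,g(2\gamma+\gamma^2)$, the exponent of a spherical Gaussian.
- If $d=\omega(\sqrt T)$ and $\log d=o(\sqrt T)$, then $I\sim\sqrt{(2\gamma+\gamma^2)T}\,\log(d/\sqrt T)$.

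Independence matters here. Take $T-1$ steps along distinct coordinate axes with random signs. Then add a centered Poisson variable of variance 1, as a limit of bounded steps, in the direction of the current position. The predictable covariance has trace $T$ and norm 2, yet the tail exponent is only $(\gamma+o(1))\sqrt T\log\sqrt T$. So Theorem 3(a) is false for martingales with these bounds on the predictable covariance.

For the proofs, let $\phi(u)=e^u-1-u$ and

$$G(\theta)=\frac d2\big(-\log(1-2\lambda\theta)-2\lambda\theta\big)+T\phi(\theta),\qquad0\le\theta<\frac1{2\lambda}.$$

▶ **Lemma 6.**

1. *$B(a)/a^2$ is nonincreasing and at most $1/(2\lambda)$. For $c\ge1$, $I(cx)\le c^2I(x)$.*
2. *If $\alpha=\log(1+a/\lambda)$, then $B(a)=\alpha a-\lambda\phi(\alpha)$ and $\lambda\phi(\alpha)\le\alpha a/2\le B(a)$.*
3. *$J(y)=\max_\theta\{\theta y-G(\theta)\}$, and $T\lambda\theta^2+T\phi(\theta)\le G(\theta)\le\theta G'(\theta)/2$.*
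4. *With $I=I(x)$, we have $x\ge2\lambda I$, $\ x^2\ge2T(1+2\lambda)I$, and $I/\sqrt x\le\max\{1,\log(1+I/\lambda)\}$.*

**Proof.** The functions $g$ and $h$ vanish to second order at 0, and their second derivatives decrease from 1. This gives part 1.

The power series of $\phi$ and $G$ have nonnegative coefficients and start in degree two. This gives the inequalities in parts 2 and 3. The identity in part 2 is a substitution.

For the identity in part 3, the two terms of $G$ are the convex conjugates of the two costs in $J$, viewed as functions of $Tu_1$ and $Tu_2$. Hence $J(y)\ge\theta y-G(\theta)$. Equality holds when $G'(\theta)=y$, with $u_1=2\lambda\theta/(1-2\lambda\theta)$ and $u_2=e^\theta-1$.

Part 4 follows from $I\le B(\sqrt x)\le\min\{x/(2\lambda),\sqrt x\log(1+\sqrt x/\lambda)\}$ and $I\le J(x)\le x^2/(2T(1+2\lambda))$. For its last claim, separate the cases $\sqrt x\ge I$ and $\sqrt x<I$. ◀

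**Proof of Corollary 4.** Scale so that $r=1$ and take $\lambda=K$. Then $B(c\ell)=(c+o(1))L$ for each fixed $c>0$. By Fact 2, the second inequality fails with probability at most $\delta/10$.

For the first, use Theorem 3(a) with trace bound $T'=T+\epsilon\ell^2/4$ and with $x=\epsilon T+(1+3\epsilon/4)\ell^2$. In any split $x=a^2+y$, either $a^2\ge(1+\epsilon/2)\ell^2$ or $y\ge\epsilon T'$. In the former case $B(a)\ge(1+\epsilon/5)L$. In the latter, $J(y)=\Omega_{\epsilon,K}(\ell^2)=\omega(L)$. So $I(x)\ge(1+\epsilon/5)L$, and the failure probability is at most $\delta/10$. ◀

## 5 Lower Bounds

### 5.1 A hard distribution for trimming

The construction has three kinds of samples. *Decoys* use up the trimming budget, and removing them biases the estimate. *Spikes* lie just inside the decoys, survive, and push the estimate in the same direction as the bias. *Ordinary* samples carry the remaining variance.

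▶ **Proposition 7.** *Assume (1) and $d\to\infty$. Let $\beta_0\in(0,\infty)$ satisfy $\beta_0\le\liminf\ell/\sqrt d$, and suppose $t/d\to\tau\in[0,\infty]$. If $\tau\in\{0,\infty\}$, then $\mathrm{err}(t)\to\infty$. Otherwise, for every $s\in(0,1]$,*

$$\liminf\ \mathrm{err}(t)^2\ge1-s^2+\frac{(s\beta_0+\tau)^2}{\tau}.$$

**Proof.** The assumptions imply $n/d\to\infty$. Fix $s\in(0,1]$, $\tau_0>0$ and a small $\epsilon>0$, and set $\rho=s/\sqrt{\tau_0}$. Let $U$ be uniform on the unit sphere of $\mathbb R^{\lceil d\rceil}$, and let $e$ be a unit vector orthogonal to that space. A sample is drawn as follows.

| Kind | Probability | Value |
|---|---|---|
| decoy | $\tau_0d/n$ | $\sqrt n\,\big(\rho U-e/\sqrt{\tau_0d}\big)$ |
| spike | $\epsilon/(\rho^2n)$ | $\sqrt n\,(1-\epsilon)\rho\,e$ |
| ordinary | the rest | $\sqrt{(1-s^2)d}\;U$ |

The mean is a multiple of $e$, with $\sqrt n\langle\mu,e\rangle=-\sqrt{\tau_0d}+O(1)$. The second moment matrix has norm at most $1+\epsilon$ and trace at most $d+2$.

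Append independent symmetric coordinates so that $\lambda_{\max}(\Sigma)=1+\epsilon$ and $\mathrm{Tr}(\Sigma)=(1+\epsilon)d$ exactly. Make them nonzero so rarely that, with probability $1-o(1)$, they vanish on the entire sample. Now $d_{\rm eff}=d$.

By Fact 1, with probability at least $\frac12$ we have $\|\kappa\|\le2\sqrt d=o(\sqrt n)$. Condition on such a $\kappa$, and on the appended coordinates vanishing in the last $m$ samples. Every decoy then outranks every spike, and every spike outranks every ordinary sample.

Suppose first that $\tau=\infty$, and take $s=1$. With probability $1-o(1)$, all decoys and spikes are discarded and $\hat\mu_t=0$. Hence $\liminf\mathrm{err}(t)^2\ge\tau_0/(1+\epsilon)$, and $\tau_0$ is arbitrary.

Now suppose $\tau<\infty$, and take $\tau_0>\tau$. Let $K=\lfloor(1-\epsilon)\beta_0\sqrt d\rfloor$. The number of spikes is binomial, and its mean tends to a positive constant. It therefore equals $K$ with probability at least

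$$e^{-(1+o(1))K\log K}\ge e^{-(1-\epsilon+o(1))L}=\omega(\delta).$$

Condition on this event. With probability $1-o(1)$ there are $(\tau_0+o(1))d$ decoys, so that only decoys are discarded. In that case

$$\sqrt{n/d}\;\langle\hat\mu_t-\mu,e\rangle=(1-\epsilon)^2\beta_0\rho-\frac{\tau_0-\tau}{\sqrt{\tau_0}}+\sqrt{\tau_0}+o(1)=\frac{(1-\epsilon)^2s\beta_0+\tau}{\sqrt{\tau_0}}+o(1).$$

Next, condition on the kinds of all the samples. The squared length of a sum of $j$ independent copies of $U$ has mean $j$ and variance at most $2j^2/d$. So with probability $1-o(1)$, the ordinary samples sum to a vector of squared length $(1-s^2+o(1))nd$. This vector is symmetric and independent of the surviving decoys. With probability at least $\frac12$, its inner product with their sum is nonnegative.

Thus, with conditional probability at least $\frac13$, the error orthogonal to $e$ has squared length at least $(1-s^2-o(1))d/n$. All these events together have probability $\omega(\delta)$, so

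$$\liminf\mathrm{err}(t)^2\ge\frac1{1+\epsilon}\left[1-s^2+\frac{((1-\epsilon)^2s\beta_0+\tau)^2}{\tau_0}\right].$$

Let $\epsilon\to0$ and $\tau_0\downarrow\tau$. If $\tau=0$, the right side diverges. ◀

**Proof of the lower bound in Theorem 1.** For $\beta=0$ we use [16, Proposition 9]: when $\delta<0.03$, no estimator guarantees error below $\sqrt{\mathrm{Tr}(\Sigma)/n}$ on all Gaussians with a given covariance.

For $\beta>0$, every subsequence of the minimizing values of $t$ has a further subsequence on which $t/d$ converges in $[0,\infty]$. Since $(s\beta_0+\tau)^2\ge4s\beta_0\tau$, Proposition 7 bounds $\liminf\mathrm{err}(t)^2$ below by $1-s^2+4s\beta_0$. If $\beta<\infty$, take $\beta_0=\beta$ and $s=\min(1,2\beta)$. If $\beta=\infty$, take $s=1$ and let $\beta_0\to\infty$. ◀

### 5.2 The Poisson example

To prove Theorem 3(b), we must inflate the variance of a Poisson variable at no more than the Gaussian price, however small its mean is. The negative binomial distribution does this.

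▶ **Lemma 8.** *If $Q$ is negative binomial with mean $\mu$ and variance $\mu(1+u)$, then $D_{\rm KL}(Q\,\|\,\mathrm{Poi}(\mu))\le g(u)/2$.*

**Proof.** Let $\mathbb E_\alpha$ refer to a variable $Z$ with law

$$Q_\alpha(j)=\frac{\Gamma(\alpha+j)}{\Gamma(\alpha)\,j!}\,u^j(1+u)^{-\alpha-j}.$$

This law has mean $\alpha u$ and variance $\alpha u(1+u)$. For fixed $\alpha$, its divergence from $\mathrm{Poi}(\alpha u)$ is

$$f(u)=\mathbb E_\alpha\sum_{0\le i<Z}\log(1+i/\alpha)-\alpha h(u).$$

The generating function $(1+u(1-z))^{-\alpha}$ shows that $\frac{\partial}{\partial u}\mathbb E_\alpha F(Z)=\alpha\,\mathbb E_{\alpha+1}[F(Z+1)-F(Z)]$ for polynomially bounded $F$. Therefore $f(0)=f'(0)=0$ and

$$f''(u)=\alpha(\alpha+1)\,\mathbb E_{\alpha+2}\log\Big(1+\frac1{\alpha+Z}\Big)-\frac\alpha{1+u}.$$

The trapezoid rule gives $\log(1+\frac1z)\le\frac1{z+1}+\frac1{2z(z+1)}$. Since $Q_{\alpha+1}(j)/Q_\alpha(j)=\frac{\alpha+j}{\alpha(1+u)}$, we have

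$$\mathbb E_{\alpha+2}\frac1{\alpha+Z+1}=\frac1{(\alpha+1)(1+u)},\qquad\mathbb E_{\alpha+2}\frac1{(\alpha+Z)(\alpha+Z+1)}=\frac1{\alpha(\alpha+1)(1+u)^2}.$$

Hence $f''(u)\le\frac1{2(1+u)^2}=g''(u)/2$. Integrate twice. ◀

**Proof of Theorem 3(b).** Each coordinate of $\Pi$ is a limit of sums of centered Bernoulli variables with the same total variance. This proves the first claim.

The function $I(x)$ is continuous and tends to infinity, and the probability decreases in $x$. So it suffices to treat $I$ above a large absolute constant. Put $\eta=I^{-1/40}$ and $x'=(1+4\eta)x$. Below, $C$ denotes absolute constants. By Lemma 6(4),

$$\lambda\le x/(2I),\qquad T(1+\lambda)\le x^2/I,\qquad x\ge\sqrt I.\tag{2}$$

*Choosing the split.* We claim that there are $a,u_1,u_2\ge0$ with $a^2+T(u_1+u_2)=x'$ such that

$$B(a)+\tfrac d2g(u_1)+Th(u_2)\le(1+C\eta)I,\qquad u_1\le C\eta^{-2},\tag{3}$$

and such that $u_1=u_2=0$ whenever $d\le\eta^2I$.

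If $d>\eta^2I$, take a minimizer for $I(x')$. Lemma 6(1) bounds its cost. Then $g(u_1)\le4I/d$, which bounds $u_1$.

If $d\le\eta^2I$, let $\theta=(1-\eta)B(\sqrt x)/x$, so that $2\lambda\theta\le1-\eta$. Since $1/\lambda\le d\le x^2$, we also have $\theta\le\log(1+x^{5/2})/\sqrt x\le1$. Consequently $G(\theta)\le\frac d2\log\frac1\eta+T\theta\le\eta I$.

For $a^2+y=x$, Lemma 6 gives $B(a)\ge\theta a^2$ and $J(y)\ge\theta y-G(\theta)$. Thus $I\ge(1-\eta)B(\sqrt x)-\eta I$, and $a=\sqrt{x'}$ satisfies (3).

*Changing the measure.* Write the first $\lfloor d\rfloor$ coordinates of $\Pi$ as $Z_i-\lambda$, and set $W=\sum_{i\le\lfloor d\rfloor}(Z_i-\lambda)^2\le\|\Pi\|^2$. Define a product law $Q$ as follows:

- $Z_1$ is Poisson with mean $\lambda+a$.
- Each other $Z_i$ is negative binomial with mean $\lambda(1+u_2)$ and variance $\lambda(1+u_2)(1+u_1)$. When $u_1=0$, this means Poisson.

The log-likelihood ratio of two Poisson laws is affine. So Lemma 8 bounds the divergence from $\mathrm{Poi}(\lambda)$ of each coordinate $i\ge2$ by $g(u_1)/2+\lambda h(u_2)$. The first coordinate contributes $B(a)$. By (3), $D_{\rm KL}(Q\|\mathbb P)\le(1+C\eta)I$.

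*Concentration under $Q$.* For the negative binomial coordinates, write $\mathbb E_Q(Z_i-\lambda)^2=\lambda+D$. Then $D\ge\lambda(u_1+u_2)$, and $D=0$ when $d\le\eta^2I$. Let $X=a^2+dD\ge x'$. In both cases $D\le X/(\eta^2I)$, so

$$\mathbb E_QW\ge a^2+(d-1)\lambda+(d-2)D\ge T+(1-\eta)X .$$

If $Z$ has mean $\lambda+\Delta$, variance $V$ and fourth cumulant $c_4$, then $\mathrm{Var}((Z-\lambda)^2)\le2c_4+4V^2+8\Delta^2V$. For $Z_1$, we have $c_4=V=\lambda+a\le2xI^{-1/4}$. For the other coordinates, $c_4=V(1+6u_1+6u_1^2)$ and $V+\Delta^2=\lambda+D$. Using (2),

$$\mathrm{Var}_QW\le Cx^2I^{-1/4}+C\eta^{-4}\big(T(1+\lambda)+dD+dD^2\big)\le CX^2I^{-1/4}.$$

Since $(1-2\eta)X>x$, Chebyshev's inequality gives $Q(E)\ge1-\eta$ for the event $E=\{W>T+x\}$. The data processing inequality gives

$$D_{\rm KL}(Q\|\mathbb P)\ge Q(E)\log\frac1{\mathbb P(E)}-\log2 .$$

Hence $\mathbb P(E)\ge e^{-(1+C\eta)I}$. ◀

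## 6 Proof of Theorem 3(a)

We may assume that $I=I(x)$ exceeds a large absolute constant, since otherwise the claimed bound is at least 1 for a suitable $C$. Set

$$N=\lceil I^{1/40}\rceil,\quad\eta=1/N,\quad R=\sqrt{T+x},\quad\lambda_*=\min(1,\lambda),\quad\Lambda=1+\log(1/\lambda_*).$$

Let $\nu$ be the sum of the laws of the $Y_i$, so that $\Sigma=\int yy^\top d\nu$ is the covariance of $S$. We may assume $\Sigma\ne0$. Enlarge the space by one unit vector $v_0$ orthogonal to all the summands.

We first choose a tilt for each possible length of the distinguished component. Define $a_j$ by $B(a_j)=j\eta I$, for $0\le j\le N-1$. Since $B(\sqrt x)\ge I$, Lemma 6(1) gives $a_j^2\le(1-\eta)x$.

For $j\le N-2$, the definition of $I$ gives $J(x-a_{j+1}^2)\ge I-(j+1)\eta I>0$. By Lemma 6(3), there is a smallest $\theta_j>0$ with

$$\theta_j(x-a_{j+1}^2)-G(\theta_j)=I-(j+1)\eta I.\tag{4}$$

Also define

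$$\alpha_j=\log(1+a_j/\lambda),\qquad\xi_j=\int y\,\big(e^{\theta_j\|y\|^2}-1\big)\,d\nu(y).$$

▶ **Lemma 9.** *For $0\le j\le N-2$, with the index omitted:*

1. *$\theta x\le2I/\eta$, $\ e^\theta\le3I$, and $4\max(1,\lambda)\,\theta^2R^2\le I/\eta^2$.*
2. *$\alpha\le C\Lambda\log I$.*
3. *$\lambda_*^{1/4}(e^\theta-1)\le3I^{-1/2}$ and $\Lambda\|\xi\|\le C\sqrt I\log I$.*

**Proof.** Let $y=x-a_{j+1}^2\ge\eta x$. Minimality of $\theta$ gives $G'(\theta)\le y$, so $G(\theta)\le\theta y/2$. Then (4) implies $G(\theta)\le\theta y/2\le I$. In particular,

$$\theta x\le2I/\eta,\qquad T\lambda\theta^2\le I,\qquad T\theta^2/2\le T\phi(\theta)\le I.$$

Since $T\ge1$ and $\phi(u)\ge e^u/2-1$, we get $e^\theta\le3I$. It follows that $\theta^2R^2\le2I+2I\log(3I)/\eta$. Using $2\lambda\theta<1$, we also have $\lambda\theta^2R^2\le I+I/\eta$. This proves part 1. Part 2 follows from $\lambda\phi(\alpha)\le B(a_j)\le I$.

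For part 3, Cauchy–Schwarz and $e^{\theta\|y\|^2}-1\le\|y\|^2(e^\theta-1)$ give $\|\xi\|\le\sqrt{\lambda T}(e^\theta-1)$.

- If $\lambda\ge I^{-6}$, then $\Lambda\le C\log I$, and Lemma 6(4) gives $x\ge I^2/(C\log^2I)$. So $\theta\le I^{-1/2}$, $e^\theta-1\le2\theta$ and $\|\xi\|\le2\sqrt I$.
- If $\lambda<I^{-6}$, then $\lambda^{1/4}e^\theta\le3I^{-1/2}$. Moreover, $\sqrt T(e^\theta-1)\le\sqrt T\theta+T\phi(\theta)\le2I$, while $\Lambda\sqrt\lambda\le C\lambda^{1/4}\le CI^{-3/2}$. ◀

We now say what is required of the remainder. Let $\omega$ be the image of the measure $\|y\|^2d\nu(y)$ under $y\mapsto y/\|y\|$, plus a unit mass at the direction of each nonzero $\xi_j$. Its total mass is at most $T+N$. Put

$$\zeta=\frac{\eta^7\Lambda x}{8I},\qquad p=\exp(-2\sqrt I/\eta^2).$$

Call a vector $u$ *spread* if $\omega\{e:|\langle u,e\rangle|>2\zeta\}\le p$. Because $p<1$, a spread vector satisfies $|\langle u,\xi_j\rangle|\le2\zeta\|\xi_j\|$ for every $j$. Lemmas 6(4) and 9(1) give

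$$4\theta_j\zeta\le\eta^6\Lambda,\qquad\frac{\sqrt x}\zeta\le C\eta^{-7}\log I,\qquad\frac{\sqrt{T(1+\lambda)}}\zeta\le8\eta^{-7}\sqrt I\le\frac I2.\tag{5}$$

In particular, $R/\zeta\le I$.

Say that a unit vector $v$ *explains* a vector $s$ of length $R$ if $a=\langle s,v\rangle$ is nonnegative and either $a\ge\sqrt x$ or $s-av$ is spread. Let $E_v$ be the event that $\|S\|\ge R$ and $v$ explains $RS/\|S\|$. The next lemma obtains the exponent $I$ when $v$ is fixed in advance.

▶ **Lemma 10.** *For every unit vector $v$, $\ \mathbb P(E_v)\le e^{-(1-C\eta)I}$.*

**Proof.** On $E_v$, write $s=RS/\|S\|$ and $a=\langle s,v\rangle$. If $a\ge a_{N-1}$, then $\langle S,v\rangle\ge a_{N-1}$. By Fact 2 this has probability at most $e^{-(1-\eta)I}$.

Otherwise $s-av$ is spread, and $a_j\le a<a_{j+1}$ for some $j\le N-2$. It suffices to bound the probability of this event for each fixed $j$. We omit the index on $\theta$, $\alpha$ and $\xi$.

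*A variable with expectation at most 1.* Let $K=\lambda\,\mathrm{Id}-\Sigma\succeq0$ and

$$\Sigma'=\Sigma+\frac{Kvv^\top K}{v^\top Kv}-\lambda vv^\top,$$

where the fraction is read as zero if $Kv=0$. The fraction lies between $0$ and $K$ and has rank at most one. Adding it to $\Sigma$ makes $v$ an eigenvector with eigenvalue $\lambda$. Therefore

$$\Sigma'v=0,\qquad0\preceq\Sigma'\preceq\lambda\,\mathrm{Id},\qquad\mathrm{Tr}(\Sigma')\le T,\qquad\Sigma\preceq\Sigma'+\lambda vv^\top.$$

Let $\psi(z)=\phi(z)-z^2/2$ and $\Psi(w)=\int\psi(\langle w,y\rangle)\,d\nu$. Independence and centering give

$$\mathbb Ee^{\langle w,S\rangle}\le\exp\big(\tfrac12w^\top\Sigma w+\Psi(w)\big).$$

Put $\alpha'=(\alpha-\theta)_+$ and $\sigma=(1-\eta)\alpha'$, and define

$$Z=(1-2\lambda\theta)^{d/2}\ \mathbb E_{w\sim\mathcal N(\sigma v,\,2\theta\,\mathrm{Id})}\exp\Big(\langle w,S\rangle-\tfrac\lambda2\langle w,v\rangle^2-\Psi(w)\Big).$$

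Then $\mathbb EZ\le(1-2\lambda\theta)^{d/2}\det(\mathrm{Id}-2\theta\Sigma')^{-1/2}\le1$. The last step uses the convexity of $u\mapsto-\log(1-2\theta u)$ on $[0,\lambda]$. By Markov's inequality, it remains to show that $\log Z\ge(1-C\eta)I$ on our event.

*Shifting the Gaussian.* Let $m'=2\theta(s-av)$ and $m=\sigma v+m'$. The divergence of $\mathcal N(m,2\theta\,\mathrm{Id})$ from $\mathcal N(\sigma v,2\theta\,\mathrm{Id})$ is $\theta(R^2-a^2)$. Also,

$$\langle m,S\rangle\ge\langle m,s\rangle=\sigma a+2\theta(R^2-a^2).$$

Under the shifted Gaussian, with $z=\langle m,y\rangle$ and $b=\theta\|y\|^2$,

$$\mathbb E\psi(\langle w,y\rangle)=e^{z+b}-1-z-\tfrac{z^2}2-b=\psi(z)+(e^b-1)\phi(z)+z(e^b-1)+\phi(b).$$

Let $F(z)=\psi(z)+(e^\theta-1)\phi(z)$. We have $\int\phi(b)\,d\nu\le T\phi(\theta)$ and $\lambda\theta\le\frac12$. Changing measure and applying Jensen's inequality now yields

$$\log Z\ge\big[\theta(x-a^2)-G(\theta)\big]+\sigma a-\tfrac\lambda2\sigma^2-\int F(\langle m,y\rangle)\,d\nu-\langle m,\xi\rangle-\tfrac12.\tag{6}$$

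By (4), the bracket is at least $I-(j+1)\eta I$. By spreadness, (5) and Lemma 9,

$$\langle m,\xi\rangle\le(\alpha+\Lambda)\|\xi\|\le C\sqrt I\log^2I\le\eta I .$$

The power series of $F$ has nonnegative coefficients and starts in degree two. With $q=|\langle m',y\rangle|/\eta$, we have $|\langle m,y\rangle|\le\max\{\alpha'|\langle v,y\rangle|,\,q\}$. Hence

$$\int F(\langle m,y\rangle)\,d\nu\le\lambda F(\alpha')+\int F(q)\,d\nu.\tag{7}$$

*The distinguished direction.* Since $e^{-u}\phi(u)$ is increasing for $u\ge0$,

$$\tfrac12\sigma^2+F(\alpha')\le e^\theta\phi(\alpha')\le\phi(\alpha).$$

Lemmas 6(2) and 9(1) then give

$$\sigma a-\tfrac\lambda2\sigma^2-\lambda F(\alpha')\ge B(a_j)-\eta\alpha a_j-\theta a_j\ge j\eta I-3\eta I.\tag{8}$$

*The remainder.* Lemma 9(1) gives $\|m'\|\le\sqrt I/\eta$ and $\int q^2d\nu\le\lambda_*I/\eta^4$. Call $y$ exceptional if $|\langle s-av,y\rangle|>2\zeta\|y\|$.

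For other $y$, (5) gives $q\le\eta^5\Lambda$, so $e^q\le2\lambda_*^{-1/4}$. Since $F(q)\le\frac12q^2e^q(q+e^\theta-1)$, these $y$ contribute at most

$$\lambda_*^{3/4}\big(\eta^5\Lambda+e^\theta-1\big)\,I/\eta^4\le C\eta I$$

to $\int F(q)\,d\nu$, by Lemma 9(3).

For exceptional $y$, we use $F(q)\le e^\theta\phi(q)\le3I\|y\|^2e^{\sqrt I/\eta^2}$. By spreadness, they contribute at most $3Ie^{\sqrt I/\eta^2}p\le1$.

Substituting these bounds, (7) and (8) into (6) gives $\log Z\ge(1-C\eta)I$. ◀

A union bound over all directions $v$ would depend on the ambient dimension. Instead, we guess $v$ inside the span of a few random draws from $\omega$.

▶ **Lemma 11.** *Let $k=\lceil4x/\zeta^2\rceil$. There is a random unit vector $v$ that explains each fixed $s\perp v_0$ of length $R$ with probability at least*

$$\pi_0=\frac1{k+1}\left(\frac{p}{3I(T+N)}\right)^{k}.$$

**Proof.** Draw $e_1,\dots,e_k$ independently from $\omega$, normalized to be a probability measure. Let $P_i$ be the projection onto the span of the first $i$ of them. Pick $j$ uniformly from $\{0,\dots,k\}$. If $j=0$, output $v_0$. Otherwise output a uniform element of a $(1/I)$-net of the unit sphere in the range of $P_j$, using a net with at most $(3I)^k$ elements.

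Call an index $i$ *terminal* if $\omega\{e:|\langle s-P_is,e\rangle|>\zeta\}\le p$. If $0$ is terminal, then $s$ is spread, $v_0$ explains it, and we are done.

If $i<k$ is not terminal, then $e_{i+1}$ falls in that set with conditional probability at least $p/(T+N)$. When it does, $\|P_{i+1}s\|^2\ge\|P_is\|^2+\zeta^2$. So with probability at least $(p/(T+N))^k$, there is an index $1\le i\le k$ with $P_is\ne0$ that is terminal or has $\|P_is\|^2\ge4x$.

Given this, with probability at least $(3I)^{-k}/(k+1)$ we have $j=i$, and $v$ is within $1/I$ of the direction of $P_is$. Then $a=\langle s,v\rangle\ge\|P_is\|/2$ and $\|P_is-av\|\le R/I\le\zeta$. If $i$ is terminal, $s-av$ is spread. Otherwise $a\ge\sqrt x$. ◀

**Proof of Theorem 3(a).** Suppose first that $\log T\le\sqrt I$. By (5), $k\le\eta^{-15}$, and so

$$\log(1/\pi_0)\le C\eta^{-17}\sqrt I\le\eta I .$$

Draw $v$ as in Lemma 11, independently of $S$. Lemma 10 gives

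$$\pi_0\,\mathbb P(\|S\|\ge R)\le\mathbb E_v\,\mathbb P(E_v)\le e^{-(1-C\eta)I}.$$

Suppose instead that $\log T>\sqrt I$. By (5), $\zeta\ge\sqrt{T(1+\lambda)}/I$. For each unit vector $e$, Fact 2 gives

$$\mathbb P(|\langle S,e\rangle|>2\zeta)\le2e^{-\min(\zeta,\,\zeta^2/\lambda)}\le2e^{-\sqrt T/I^2}.$$

Integrate over $\omega$ and apply Markov's inequality. The probability that $S$ is not spread is at most $2(T+N)e^{-\sqrt T/I^2}/p$, which is at most $e^{-I}$ because $I<\log^2T$. If $S$ is spread and $\|S\|\ge R$, then $RS/\|S\|$ is spread too, so $E_{v_0}$ occurs and Lemma 10 applies.

In both cases $\mathbb P(\|S\|^2\ge T+x)\le e^{-(1-C\eta)I}$. Since $\eta I\le I^{39/40}$, the proof is complete. ◀
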